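# One Bit of Memory per Parameter: The Optimal Memory–Convergence Trade-off in Compressed Sharded Data Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharded data parallelism exists to save memory, so its compression schemes try to avoid per-worker buffers. Jia et al. analysed such a scheme, SDP4Bit, on smooth non-convex objectives. In their bound, gradient compression with relative variance $\kappa$ multiplies the gradient noise by $1+\kappa$. Known methods remove this factor by keeping an extra model-sized vector on every worker. We determine the best possible rate for every memory budget in between. With $b$ private bits per parameter, the optimal factor is

$$\Theta\Big(\min\Big\{1+\kappa,\ 1+\frac{\log(2+\kappa)}{b}\Big\}\Big).$$

Thus one bit per parameter replaces $\kappa$ by $\log\kappa$, and $\Theta(\log\kappa)$ bits are necessary and sufficient to remove it. The upper bound uses a two-level quantized accumulator. The lower bound holds for all randomized algorithms in high dimension, and it matches in every parameter up to absolute constants. A version of it applies to every finite-bit compression scheme, including schemes with local steps.

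## 1 Introduction

In sharded data parallelism (ShardedDP), each iteration reduces the gradients and gathers the updated weights. SDP4Bit [1] compresses both transfers. Gradients pass through an unbiased compressor with relative variance $\kappa$, and weight differences pass through a possibly biased compressor with contraction parameter $\delta$.

Suppose that $f$ is $L$-smooth, the initial gap is at most $\Delta$, and the gradient variance is at most $\rho\|\nabla f\|^2+\sigma^2$. Theorem 4.1 of [1] shows that, with a tuned step size, a uniformly chosen iterate $\hat w$ out of $T$ satisfies

$$\mathbb E\|\nabla f(\hat w)\|^2=O\left(\frac{L\Delta\,\big(1/\delta+\kappa+\rho(1+\kappa)\big)}{T}+\sigma\sqrt{\frac{(1+\kappa)L\Delta}{T}}\right).\tag{1}$$

The factor $1+\kappa$ in the leading term cancels the benefit of aggressive compression: a sparsifier that shortens messages by that factor needs that many times more rounds. Error feedback, local momentum and gradient accumulation remove the factor [2–5]. They all keep a full-size buffer on each worker, and Jia et al. cite this storage as a drawback of error compensation for large models. This leaves a question: *how much worker memory is needed to improve (1), and how much improvement does each bit buy?*

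Our answer rests on two techniques. (1) **Two-level accumulation:** a worker sums gradients accurately on a small random block of coordinates, then stores the finished sum coarsely. (2) **An information bound for finite memory:** a machine with $M$ bits that reads $n$ Gaussian samples retains only as much Fisher information as $O(M/\log n)$ exactly summed coordinates.

The contributions are as follows.

- We give an algorithm with $b$ private bits per parameter in which the noise factor $1+\kappa$ of (1) becomes $\Gamma=1+\log_2(2+\kappa)/b$ (Theorem 4.1).
- We prove that the better of this bound and (1) is minimax optimal in all parameters (Theorem 4.2). In particular, (1) cannot be improved without private memory.
- We prove a similar memory requirement for arbitrary finite-bit messages, even with local steps and uncompressed weights (Theorem 4.3).

| Private bits per parameter | Optimal factor on $\sigma^2$ | Upper bound | Lower bound |
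|---|---|---|---|
| $0$ | $1+\kappa$ | [1] | Theorem 4.2 |
| $1$ | $\log(2+\kappa)$ | Theorem 4.1 | Theorem 4.2 |
| any $b$ | $\min\{1+\kappa,\Gamma\}$ | [1] and Theorem 4.1 | Theorem 4.2 |
| unlimited | $1$ | [2–5] | [5, 17] |

## 2 Preliminaries

### 2.1 Sharded Data Parallelism with Bounded Memory

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $w_0$ with $f(w_0)-\inf f\le\Delta$. There are $P\ge1$ workers and an *optimizer*. The optimizer represents the sharded main weights and is treated as one party, as in the analysis of [1].

The *public information* consists of the problem parameters, $w_0$, the round number, a shared random seed, all past broadcasts, and the random bits of past compressor calls. Each worker also has a *private state* of $\lfloor bd\rfloor$ bits. A round has four steps.

1. The public information determines the model weights $\tilde w$. Worker $i$ obtains a stochastic gradient $g^i$ at $\tilde w$.
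2. From $g^i$, its state and the public information, the worker computes a vector $v^i$. The optimizer receives $\mathcal U_g\big(\frac1P\sum_iv^i\big)$.
3. From $g^i$, its state and the public information, the worker computes a new state. It keeps nothing else that is private.
4. The optimizer chooses a vector $y$ using everything it has seen, and $\mathcal C_w(y)$ is broadcast.

After $T$ rounds the optimizer outputs a point $\hat w$. All maps may be arbitrary measurable functions. We call such a procedure a **$b$-bit algorithm**; $b$ need not be an integer.

Error buffers, local momenta and gradient accumulators count as private state. The optimizer's memory and the scratch space used within one round do not. The algorithm behind (1) is a $0$-bit algorithm.

### 2.2 Quantization

We store vectors with a variant of the QSGD quantizer [15]. Fix a floor $\theta>0$ and a power of two $q\ge1$. For $v\in\mathbb R^k$, let $\lambda=2^e\theta$, where $e$ is the least nonnegative integer with $\lambda\ge\|v\|$. The vector $Q_q(v)$ is obtained by rounding each coordinate, independently and without bias, to a neighbouring multiple of $\lambda/(q\sqrt k)$. It occupies $k(\log_2q+4)$ bits in addition to the exponent $e$ (Lemma A.1).

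## 3 Methodology

### 3.1 Two-Level Accumulation

A running sum is rounded after every addition, so it needs about $\log\kappa$ bits per coordinate to survive $\kappa$ additions. A finished sum is rounded once, so a constant number of bits is enough. We therefore keep one fine accumulator and about $\log\kappa$ coarse finished sums. Put

$$J=\lceil\log_2(2+\kappa)\rceil,\quad r=\Big\lceil\frac{2+\kappa}{J}\Big\rceil,\quad n=Jr,\quad k=\min\Big\{d,\Big\lfloor\frac{bd}{20J}\Big\rfloor\Big\},\quad m=\Big\lceil\frac dk\Big\rceil .$$

Split the coordinates into $m$ blocks of size $k$, padding the last block with zeros.

The following public quantities serve only to keep the exponents in a finite range:

$$D=\sqrt{2L\Delta}+L\|\tilde w-w_0\|,\qquad\gamma=\frac D{20T},\qquad\theta=\frac\gamma m,\qquad\Lambda=\frac{(1+P\rho)D^2+P\sigma^2}{\gamma}.$$

Let $\operatorname{clip}$ project each block onto the ball of radius $\Lambda$.

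**Algorithm 1: one cycle at fixed model weights ($2n$ rounds).**

1. Each worker $i$ does the following for $j=1,\dots,J$.
   - Draw an independent uniform block $B$ from the shared seed, and set $a\leftarrow0$.
   - In each of $r$ rounds, set $a\leftarrow Q_{2^J}\big(a+\operatorname{clip}(g^i)_B\big)$.
   - Store $Q_1(a)$. Let $Y^{i,j}$ be $\frac mrQ_1(a)$, extended by zeros outside $B$.
2. In each of the next $n$ rounds, worker $i$ submits $v^i=\frac1J\sum_jY^{i,j}$.
3. The optimizer returns the mean $\hat g$ of these $n$ received vectors.

### 3.2 Updating the Weights

The outer loop averages several cycles and then applies the weight-difference compression of [1] repeatedly. The model weights are the only full-size real vector that a worker keeps.

**Algorithm 2: training with epoch parameter $H$.**

1. Set $\tilde w\leftarrow w_0$ and $N=\lfloor T/(10H)\rfloor$.
2. Repeat for $N$ epochs.
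   - Run $\lceil H/n\rceil$ cycles at $\tilde w$, and let $\bar g$ be the mean of their outputs.
   - Set the main weights to $w\leftarrow\tilde w-\bar g/L$.
   - In each of $\lceil5/\delta\rceil$ rounds, set $\tilde w\leftarrow\tilde w+\mathcal C_w(w-\tilde w)$.
3. Output the model weights at the start of a uniformly chosen epoch, or $w_0$ if $N=0$.

## 4 Theoretical Analysis

### 4.1 Counterexample of Uniform Low-Bit Accumulation

Spreading a small memory budget evenly over the coordinates can waste all of it.

**Counterexample 4.1.** Let the samples $x_1,x_2,\dots$ of one coordinate be independent uniform signs. Store the running sum in one bit as $a_t\in\{-c_t,c_t\}$, with $c_0=0$ and unbiased rounding:

$$\mathbb E[a_t\mid a_{t-1},x_t]=a_{t-1}+x_t.$$

The right side has modulus $c_{t-1}+1$ with positive probability, so $c_t\ge c_{t-1}+1$. Hence $a_t/t$ has variance at least $1$, which is the variance of a single sample.

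### 4.2 Convergence Analysis

We use the compressor classes of [1]. Every call uses fresh randomness.

**Definition 4.1.** $\mathcal U_g$ is an *unbiased $\kappa$-approximate compressor* if $\mathbb E\,\mathcal U_g(v)=v$ and $\mathbb E\|\mathcal U_g(v)-v\|^2\le\kappa\|v\|^2$ for all $v$.

**Definition 4.2.** $\mathcal C_w$ is a *$\delta$-approximate compressor*, with $0<\delta\le1$, if $\mathbb E\|\mathcal C_w(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.

**Assumption 4.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 4.2.** Stochastic gradients are unbiased and are drawn independently, from the same oracle, in all rounds and on all workers. The mean of $P$ of them at $w$ has variance at most $\rho\|\nabla f(w)\|^2+\sigma^2$.

For $P=1$ these are the hypotheses of Theorem 4.1 in [1]. Define

$$\Gamma=1+\frac{\log_2(2+\kappa)}b,\qquad A=(1+\kappa)\Big(1+\frac1{Pb}\Big),\qquad\Xi=2+d+T+P+\kappa+\rho+\frac{\sigma^2}{L\Delta}.$$

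The proofs are in Appendix A. All constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 4.1 (Convergence with bounded memory).** *There is an absolute constant $C_1$ with the following property. Let Assumptions 4.1 and 4.2 hold, let $bd\ge C_1\log^2\Xi$, and take*

$$H=\max\Big\{C_1\big(1/\delta+A+\rho\Gamma\big),\ \sigma\sqrt{\Gamma T/(L\Delta)}\Big\}.$$

*Then Algorithm 2 is a $b$-bit algorithm, uses at most $T$ rounds, and satisfies*

$$\mathbb E\|\nabla f(\hat w)\|^2=O\left(\frac{L\Delta\,(1/\delta+A+\rho\Gamma)}T+\sigma\sqrt{\frac{\Gamma L\Delta}T}\right).\tag{2}$$

**Remark 4.1.** If $b\ge1/P$, then $A\le2(1+\kappa)$. At $b=1$, the bound (2) is therefore (1) with both factors $1+\kappa$ replaced by $\log(2+\kappa)$. At $b=\log_2(2+\kappa)$, both factors disappear.

**Remark 4.2.** Following [1], we let $\mathcal U_g$ act on the average. Theorem 4.1 also holds when each worker applies its own independent unbiased $\kappa$-approximate compressor. Lemma A.2 covers both cases.

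### 4.3 Lower Bounds

For a target accuracy $\epsilon>0$, put $s=\rho+\sigma^2/\epsilon^2$ and

$$T_*=\frac{L\Delta}{\epsilon^2}\left(\frac1\delta+\kappa+\min\Big\{(1+\kappa)s,\ \ \Gamma s+\frac{1+\kappa}{Pb}\Big\}\right).$$

For $b=0$, both $\Gamma$ and the second entry of the minimum are $+\infty$.

**Theorem 4.2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $L,\Delta,\rho,\sigma,\kappa,\delta,P$, a budget $b\ge0$, and $\epsilon^2\le cL\Delta$. For all sufficiently large $d$, there are compressors as in Definitions 4.1 and 4.2 such that every $b$-bit algorithm with $T\le cT_*$ rounds has*

$$\mathbb E\|\nabla f(\hat w)\|^2>\epsilon^2$$

*on some problem satisfying Assumptions 4.1 and 4.2 with initial gap at most $\Delta$.*

Solving (1) and (2) for $T$ gives the two entries of the minimum. This yields the following.

**Corollary 4.1.** *For $\epsilon^2\le cL\Delta$ and sufficiently large $d$, the minimax number of rounds for $b$-bit algorithms is $\Theta(T_*)$.*

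Theorem 4.2 uses worst-case compressors. The next result shows that designing a good compressor does not avoid the memory requirement.

A **$(b,\beta)$-bit algorithm** differs from Section 2.1 in three ways:

- Each worker sends an arbitrary message of $\lfloor\beta d\rfloor$ bits per round.
- All messages become public, so the weights are not compressed.
- Each worker may choose its own query point using its private state.

The last provision covers local steps and error reset [14], with the private part of the weights counted as memory.

**Theorem 4.3 (Arbitrary finite-bit schemes).** *There is an absolute constant $c>0$ with the following property. Let $b\ge0$, $\beta>0$, $\epsilon^2\le cL\Delta$ and $1+b/\beta\le cs$. For all sufficiently large $d$, the conclusion of Theorem 4.2 holds for every $(b,\beta)$-bit algorithm with*

$$T\le c\,\frac{L\Delta}{\epsilon^2}\,s\,\Gamma',\qquad\text{where}\quad\Gamma'=1+\frac{\log_2(2+b/\beta)}{b+\beta}.$$

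**Remark 4.3.** As $\beta\to0$, retaining the leading term of uncompressed SGD therefore requires $\Omega(\log(1/\beta))$ private bits per parameter. For $b\ge\beta$, the factor $\Gamma'$ is attained in the leading term. To see this, run Algorithms 1 and 2 with $b/\beta$ in place of $\kappa$, and send the stored bits verbatim during the $n$ transmission rounds.

## 5 Related Work

The closest result is the theorem of Jia et al. [1], whose weight-difference mechanism is also known as EF21-P [7]. With unrestricted worker memory, compression was already known to affect only lower-order terms [2–4]. Huang et al. [5] and He et al. [6] give rates that are optimal up to logarithms for zero-respecting methods, also with heterogeneous data. Recent work studies scaling under bidirectional compression [9] and compression of local momentum estimators [10]. These results do not limit the number of bits a worker stores. Our outer loop borrows repeated residual compression from [5]. Sending an accumulated gradient several times through an unbiased compressor appears in Shadowheart SGD [8].

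ConEF [11], MicroAdam [12] and LoCo [13] store error buffers in compressed form and prove convergence of the resulting methods. For convex problems, Acharya et al. [18] prove lower bounds when each gradient is quantized separately, which corresponds to $b=0$. We know of no earlier tight dependence of the non-convex rate on worker memory.

Our lower bounds use the randomly rotated chains of Carmon et al. [16] and Arjevani et al. [17], including a smooth indicator of the last active link similar to that of [17]. We add a term that prevents a weak estimate of the next direction from being exploited by scaling it up. The logarithmic cost of summing a stream, and the idea of adding information over all time lags, come from the work of Braverman, Garg and Woodruff on the coin problem [19]. Lemma A.3 is a vector-valued Fisher-information form of that idea, proved here in full. Fisher information under communication constraints is developed in [20], and its conversion to mutual information by log-Sobolev inequalities in [21].

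## 6 Conclusion

The factor $1+\kappa$ in the SDP4Bit theorem is the price of using no private memory. With $b$ bits per parameter, the price is $\Theta(\min\{1+\kappa,1+\log(2+\kappa)/b\})$. The gain matters for aggressive compression; for bounded $\kappa$ it is only a constant. The results are theoretical, and the constants are not optimized. Heterogeneous data and low dimension remain open.

# Appendix

## A Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Mutual information is measured in nats.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *The quantizer $Q_q$ is unbiased, $\|Q_q(v)\|\le2\lambda$, and $\operatorname{Var}Q_q(v)\le(\|v\|^2+\theta^2)/q^2$. Given the exponent, $Q_q(v)$ can be stored in $k(\log_2q+4)$ bits.*

*Proof.* The rounding error has norm at most $\lambda/q$ and variance at most $\lambda^2/(4q^2)$. Also $\|v\|\le\lambda\le\max\{\theta,2\|v\|\}$. This gives the first sentence.

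The rounded integers $z_1,\dots,z_k$ satisfy $\sum|z_i|\le(q+1)k$. Store each sign in one bit, each $|z_i|\bmod q$ in $\log_2q$ bits, and each $\lfloor|z_i|/q\rfloor$ in unary. The unary parts and their separators take at most $3k$ bits. ∎

**Lemma A.2.** *Suppose $bd\ge C_1\log^2\Xi$ with $C_1$ large enough. Then Algorithm 1 uses at most $bd$ private bits. With $\nabla=\nabla f(\tilde w)$ and $V=\rho\|\nabla\|^2+\sigma^2$, its output satisfies*

$$\|\mathbb E\hat g-\nabla\|\le\gamma,\qquad n\operatorname{Var}\hat g\le C_0\big[A(\|\nabla\|^2+\gamma^2)+\Gamma V\big],$$

*where $C_0\ge1$ is an absolute constant independent of $C_1$.*

*Proof.* We may assume $bd\ge20J$. The definitions give

$$2+\kappa\le n\le4(1+\kappa),\qquad r\le2^J,\qquad m\le1+40J/b.\tag{3}$$

*Memory.* The fine vector and the $J$ coarse vectors take $k(J+4)+4kJ\le9kJ\le bd/2$ bits. Since $\Lambda\ge\theta$, successive scales for one block satisfy $\lambda_1\le2\Lambda$ and $\lambda_{t+1}\le4\lambda_t+2\Lambda$. Every scale is therefore at most $6^{r+1}\Lambda$. As $\Lambda/\theta\le\Xi^{C}$, the $J+1$ exponents take $O(\log^2\Xi)$ bits, which is at most $bd/2$.

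*Bias.* Smoothness gives $\|\nabla f(w_0)\|^2\le2L\Delta$, so $\|\nabla\|\le D$. One worker's gradient $g$ has variance at most $PV$. Let $\mu=\mathbb E\operatorname{clip}(g)$. Clipping moves a block $g_B$ by at most $\|g_B\|^2/\Lambda$, so

$$\|\mu-\nabla\|\le\mathbb E\|g\|^2/\Lambda\le\gamma.$$

All later operations are unbiased, so $\mathbb EY^{i,j}=\mathbb E\hat g=\mu$. Clipping is $1$-Lipschitz, so $\operatorname{Var}\operatorname{clip}(g)\le PV$.

*Variance.* Consider one run of $r$ additions. Averaging over the block, every exact partial sum has second moment at most

$$W=(r^2\|\mu\|^2+rPV)/m.$$

Each rounding error has mean zero given all the samples and all earlier errors. The errors are thus orthogonal to each other and to the exact sums. If $E$ is the sum of their second moments, Lemma A.1 gives

$$E\le r4^{-J}(W+E+\theta^2)\le\tfrac12(W+E+\theta^2).$$

Hence $E\le W+\theta^2$, and the finished sum has $\mathbb E\|a\|^2\le2W+\theta^2$. It follows that $\mathbb E\|Q_1(a)\|^2\le4W+3\theta^2$, and so

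$$\mathbb E\|Y^{i,j}\|^2\le4m\|\mu\|^2+4mPV/r+3\gamma^2 .$$

The vector $\bar v=\frac1P\sum_iv^i$ is the mean of $PJ$ independent copies of $Y^{i,j}$. Therefore

$$\operatorname{Var}\bar v\le\frac{4m}{PJ}\|\mu\|^2+\frac{4mV}n+3\gamma^2 .$$

Transmission adds variance at most $\frac\kappa n\mathbb E\|\bar v\|^2\le\|\mu\|^2+\operatorname{Var}\bar v$. With independent per-worker compressors it adds at most $\frac\kappa{nP^2}\sum_i\mathbb E\|v^i\|^2$, which obeys the same bound. In both cases

$$n\operatorname{Var}\hat g\le n\Big(1+\frac{8m}{PJ}\Big)\|\mu\|^2+8mV+6n\gamma^2 .$$

Now apply (3) and $\|\mu\|^2\le2\|\nabla\|^2+2\gamma^2$. ∎

*Proof of Theorem 4.1.* Take $C_1\ge100C_0$ large enough for Lemma A.2. An epoch lasts at most $2H+2n+6/\delta\le10H$ rounds, so the algorithm uses at most $T$ rounds.

If $N=0$, then $\|\nabla f(w_0)\|^2\le2L\Delta\le20L\Delta H/T$, which gives (2). Assume now that $N\ge1$.

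Let $\tilde w_j$ be the model weights at the start of epoch $j=0,\dots,N-1$, and let $\gamma_j$ be the corresponding value of $\gamma$. Put

$$\nabla_j=\nabla f(\tilde w_j),\qquad h_j=L(\tilde w_j-\tilde w_{j+1}),\qquad\alpha=C_0\Gamma\sigma^2/H.$$

Condition on the past of epoch $j$. Lemma A.2 and the inequality $(1-\delta)^{\lceil5/\delta\rceil}\le1/100$ give

$$\mathbb E\|\bar g-\nabla_j\|^2\le\tfrac1{100}\|\nabla_j\|^2+1.01\gamma_j^2+\alpha,\qquad\mathbb E\|h_j-\bar g\|^2\le\tfrac1{100}\mathbb E\|\bar g\|^2 .$$

By the triangle inequality in $L^2$,

$$\mathbb E\|h_j-\nabla_j\|^2\le\big(0.21\|\nabla_j\|+1.12\gamma_j+1.1\sqrt\alpha\big)^2\le\tfrac17\|\nabla_j\|^2+4\gamma_j^2+4\alpha.\tag{4}$$

Let $X=\sum_j\mathbb E\|\nabla_j\|^2$ and $Z=\sum_j\mathbb E\|h_j-\nabla_j\|^2$. Both are finite, by induction from (4). Since $20T\gamma_j\le\sqrt{2L\Delta}+\sum_{i<j}\|h_i\|$ and $N\le T$,

$$\sum_j\mathbb E\gamma_j^2\le\frac N{400T^2}\big(4L\Delta+4N(X+Z)\big)\le\frac{L\Delta+X+Z}{100}.$$

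Summing (4) and rearranging gives $Z\le X/5+L\Delta/20+5N\alpha$.

By smoothness,

$$f(\tilde w_{j+1})\le f(\tilde w_j)-\frac1{2L}\|\nabla_j\|^2+\frac1{2L}\|h_j-\nabla_j\|^2,$$

so $X\le2L\Delta+Z$. Together these give $X\le3L\Delta+7N\alpha$. Finally $N\ge T/(20H)$, and hence

$$\mathbb E\|\nabla f(\hat w)\|^2=\frac XN\le\frac{60L\Delta H}T+\frac{7C_0\Gamma\sigma^2}H .$$

The choice of $H$ gives (2). ∎

### A.2 Information Retained by a Finite Memory

From here on, the auxiliary symbols of Section 3 and Appendix A.1 are free for reuse. We use three standard facts without proof. In the first two, $u$ is uniform on the unit sphere of $\mathbb R^p$, with $p\ge3$.

- **Spherical caps** [22]. For a unit vector $v$, $\Pr(|\langle u,v\rangle|\ge x)\le2e^{-px^2/2}$.
- **Log-Sobolev inequality** [23, Section 5.7]. For a positive $C^1$ function $\pi=\pi(u)$,
$$\mathbb E[\pi\ln\pi]-\mathbb E\pi\,\ln\mathbb E\pi\le\frac1{2(p-1)}\,\mathbb E\frac{\|\nabla\pi\|^2}{\pi}.$$
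- **Fano's inequality.** If an event concerning $(u,\mathcal D)$ has probability at most $p_0<1$ under the product of the marginals, then its true probability is at most $(I(u;\mathcal D)+\ln2)/\ln(1/p_0)$.

The next lemma is the source of the logarithm in the lower bounds.

**Lemma A.3.** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. Let $S_0$ be fixed, and let $S_t=\Phi_t(S_{t-1},\xi_t)$ take at most $2^M$ values. Let $A_t$ be a matrix of operator norm at most $1$ that is determined by $\xi_{<t}$. Then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{t=1}^nA_t\xi_t\,\Big|\,S_n\Big]\Big\|^2\le\frac{4nM}{\log_2(n+1)}.$$

*Proof.* Call the conditional expectation $Z$, and put $V=\mathbb E\|Z\|^2$. The martingale $Z_t=\mathbb E[Z\mid\xi_{\le t}]$ starts at $0$. It is a function of $S_t$, because $S_n$ depends only on $S_t$ and later noise. For $t>n$, set $S_t=S_n$ and $Z_t=Z$.

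For $i\le\min\{t,n\}$, let $I_{i,t}=I(\xi_i;S_t\mid\xi_{<i})$. By the chain rule,

$$\sum_{i\le\min\{t,n\}}I_{i,t}\le M\ln2\qquad\text{for each }t.\tag{5}$$

A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. Hence

$$\mathbb E\big\|\mathbb E[\xi_i\mid S_t,\xi_{<i}]\big\|^2\le2I_{i,t}.$$

The quantities $A_i$, $Z_{i-1}$ and $Z_t$ are all functions of $(S_t,\xi_{<i})$. For every $t\ge i$ we therefore have

$$\mathbb E\langle A_i\xi_i,Z\rangle=\mathbb E\langle A_i\xi_i,Z_t-Z_{i-1}\rangle\le\sqrt{2I_{i,t}}\,\sqrt{\mathbb E\|Z_t-Z_{i-1}\|^2}.$$

Fix a lag $j\in\{1,\dots,n\}$, take $t=i+j-1$, and sum over $i\le n$. The left sides add up to $V$. Each martingale increment lies in at most $j$ of the windows, so $\sum_i\mathbb E\|Z_{i+j-1}-Z_{i-1}\|^2\le jV$. By Cauchy–Schwarz,

$$\frac Vj\le2\sum_{i=1}^nI_{i,\,i+j-1}.$$

Sum over $j\le n$ and apply (5) for each $t<2n$. This gives $V\ln(n+1)\le4nM\ln2$. ∎

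### A.3 The Hard Function

Fix two nondecreasing $C^\infty$ functions $\psi$ and $\phi$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\phi\ge0$, $\phi'$ has compact support, and $\phi'\ge3$ on $[-1,2]$.

Let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal. Put $z_j=\langle u_j,w\rangle$, $z_0=2$, $\tau=1/(2\sqrt K)$ and $R=C_R\sqrt K$, where $C_R$ is a large absolute constant. For $0\le k\le K$, define

$$B_j=\psi(z_{j-1})\phi(z_j),\qquad W_k=\sum_{j=1}^kB_j\Big[1-\psi\Big(2\sum_{i=j}^k\psi(2z_i)\Big)\Big],$$

$$p_k=\|w\|^2-\sum_{j=1}^kz_j^2\,\psi(|z_j|/\tau),\qquad\vartheta=1-\psi(\|w\|^2/R^2),$$

$$F_k(w)=\tfrac12\|w\|^2+\vartheta\cdot\Big[-\sum_{j=1}^kB_j+\psi(p_k-1)\,W_k\Big].$$

Here $p_k$ approximates the squared distance from $w$ to the span of $u_1,\dots,u_k$. When this distance is large, $W_k$ cancels the newest link of the chain.

For a given $k$, let $w'$ be the component of $w$ orthogonal to $u_1,\dots,u_{k-1}$. Let $\bar w=w'/\|w'\|$, with $\bar w=0$ if $w'=0$. We say that $w$ **hits** $u_k$ if $|\langle u_k,\bar w\rangle|>1/2$. Note that

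$$\|w'\|^2\le p_k+z_k^2.\tag{6}$$

**Lemma A.4.** *There is an absolute constant $C_2$ such that the following hold.*

1. *$F_K$ is $C_2$-smooth, and $F_K(0)-\inf F_K\le C_2K$.*
2. *$\|\nabla F_k-\nabla F_{k-1}\|\le C_2$ everywhere.*
3. *$\|\nabla F_K(w)\|\ge1$ if $\|w\|\ge R$ or $z_K<2$.*
4. *$\nabla F_K(w)=\nabla F_k(w)$ if $\|w\|\ge2R$. The same holds if $w$ does not hit $u_k$ and $|z_j|<\tau$ for all $j>k$.*

*Proof.* Call a function *tame* if its value, its gradient norm and the operator norm of its Hessian are bounded by absolute constants. Each $B_j$ is tame. The sum $\sum_jB_j$ has value $O(K)$, gradient norm $O(\sqrt K)$, and a tridiagonal Hessian of norm $O(1)$.

We claim that $W_k$ is tame. At a given point, let $j\le k$ be the largest index with $z_{j-1}>1$. Every later summand vanishes to infinite order because of its first factor. Every earlier summand does so because of its bracket.

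It remains to bound the bracket of summand $j$. Its derivatives vanish unless $\sum_{i\ge j}\psi(2z_i)\le1$. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, so this inner sum has bounded gradient on that set. Its Hessian is diagonal and bounded. The claim follows.

The function $\psi(p_k-1)$ is also tame. Let $w_\perp$ be the component of $w$ orthogonal to $u_1,\dots,u_k$. Then

$$p_k=\|w_\perp\|^2+\sum_{j=1}^kh(z_j),\qquad h(z)=z^2\big(1-\psi(|z|/\tau)\big),$$

with $0\le h\le4\tau^2$, $|h'|\le C\tau$ and $|h''|\le C$. Thus $\|\nabla p_k\|\le2\sqrt{p_k}+C$ and $\|\nabla^2p_k\|\le C$. The derivatives of $\psi(p_k-1)$ vanish for $p_k\ge3$, which proves tameness.

*Parts 1 and 2.* We have $\|\nabla\vartheta\|\le C/R$ and $\|\nabla^2\vartheta\|\le C/R^2$, so the product rule bounds the Hessian of $F_K$. Also $F_K(0)\le0$ and $F_K\ge-K\max\phi$. The difference $F_k-F_{k-1}$ is $\vartheta$ times a sum of three tame functions.

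*Part 3.* If $\|w\|\ge R$, then $\|\nabla F_K\|\ge R-C\sqrt K-CK/R\ge1$ for large $C_R$. Now let $\|w\|<R$, and take $w_\perp$ with $k=K$.

If $\|w_\perp\|\ge1$, the component of the gradient orthogonal to all $u_j$ is $(1+2\psi'(p_K-1)W_K)\,w_\perp$. Its norm is at least $1$.

If $\|w_\perp\|<1$, then $p_K<2$, so locally $F_K=\frac12\|w\|^2-\sum_jB_j$. For the first $j$ with $z_j<2$,

$$\langle\nabla F_K,u_j\rangle\le z_j-\phi'(z_j)\le-1.$$

*Part 4.* For $\|w\|\ge2R$, both gradients equal $w$. For $k<K$, on the open set where $|z_j|<\tau$ for all $j>k$, we have

$$F_K-F_k=-\vartheta\,\big(1-\psi(p_k-1)\big)\,\psi(z_k)\,\phi(z_{k+1}).$$

Its gradient vanishes unless $z_k>1$ and $p_k<3$. In that case (6) gives $\|w'\|^2<4z_k^2$, so $w$ hits $u_k$. ∎

Fix $u_1,\dots,u_{k-1}$ and regard $u=u_k$ as a variable. Define

$$G_k(w,u)=\nabla F_{k-1}(w)+\big[1-\psi(4\langle u,\bar w\rangle^2)\big]\big(\nabla F_k(w)-\nabla F_{k-1}(w)\big).$$

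This is smooth in $u\in\mathbb R^d$. It equals $\nabla F_k(w)$ whenever $w$ does not hit $u$.

**Lemma A.5.** *At every unit vector $u$ orthogonal to $u_1,\dots,u_{k-1}$, we have $\|G_k-\nabla F_{k-1}\|\le C_2$. The Jacobian of $G_k$ in $u$ is $aI+E$, where $|a|\le C$ and the Frobenius norm of $E$ is at most a constant $C_K$ depending only on $K$.*

*Proof.* The first claim follows from Lemma A.4(2).

Write $F_k(w)=\mathcal F(\|w\|^2,z_1,\dots,z_k)$, where $\mathcal F$ is smooth and does not depend on $d$. With $\partial_0$ denoting the derivative in the first argument,

$$\nabla F_k=2(\partial_0\mathcal F)\,w+\sum_{j=1}^k(\partial_j\mathcal F)\,u_j.$$

Differentiating the explicit factor $u_k$ in $G_k$ gives $aI$, with $a=[1-\psi(4\langle u,\bar w\rangle^2)]\,\partial_k\mathcal F$.

All other dependence on $u$ is through $\langle u,w\rangle$ and $\langle u,\bar w\rangle$, which gives two rank-one terms. They vanish for $\|w\|\ge2R$. Elsewhere they are bounded in terms of $K$, because the arguments of $\mathcal F$ lie in a compact set.

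Finally, $|\partial_k\mathcal F|\le C+C|z_k|\mathbf 1\{p_k<3\}$. If $a\ne0$, then $2z_k^2\le\|w'\|^2$. Together with $p_k<3$ and (6), this forces $z_k^2\le3$. Hence $|a|\le C$. ∎

### A.4 Reduction to One Link

Let $K=\lfloor L\Delta/(4C_2^2\epsilon^2)\rfloor$, which is at least $2$ when $c$ is small. Draw $u_1,\dots,u_K$ as a uniformly random orthonormal system, and set

$$f(w)=\frac{4C_2\epsilon^2}L\,F_K\Big(\frac{L(w-w_0)}{2C_2\epsilon}\Big).$$

This function is $L$-smooth, has initial gap at most $\Delta$, and satisfies $\nabla f=2\epsilon\nabla F_K$. We work in the units of $F_K$.

If $\|\nabla F_K(w)\|\ge1$, a worker's query $w$ is answered by

$$\nabla F_K(w)+\nu\xi,\qquad\xi\sim N(0,I_d),\qquad\nu^2=\frac{Ps}{4d},$$

with fresh noise. Otherwise the answer is exact. In the original units, the mean of $P$ noisy answers has variance $\epsilon^2s=\rho\epsilon^2+\sigma^2$. Thus Assumption 4.2 holds.

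We fix the algorithm's seed and let it idle after its last round. The symbol $o(1)$ refers to $d\to\infty$ with all other parameters fixed. It is uniform over algorithms and histories.

The **truncated run** is divided into phases. Phase $1$ starts at round $t_1=0$. During phase $k$, a query $w$ is answered by $G_k(w,u_k)+\nu\xi$. Phase $k+1$ starts at the first round $t_{k+1}>t_k$ in which some query hits $u_k$. The run stops when phase $K$ starts.

The *history of phase $k$* consists of $u_1,\dots,u_{k-1}$ and the run up to the choice of the queries in round $t_k$. It does not involve $u_k$. Given this history, $u_k$ is therefore uniform on the unit sphere of a subspace of dimension $d-k+1$.

**Lemma A.6.** *Let $\ell\ge0$ be an integer independent of $d$. Suppose that, for large $d$, every $k<K$ and every history of phase $k$,*

$$\Pr(t_{k+1}\le t_k+\ell\mid\text{history})\le\tfrac14.\tag{7}$$

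*If $T<(K-1)(\ell+1)/2$ and $d$ is large, then $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon^2$ for some choice of $u_1,\dots,u_K$.*

*Proof.* By Markov's inequality, with probability at least $1/2$ at most half of the first $K-1$ phases end within $\ell$ rounds. On that event $t_K>T$.

A query made before phase $j$, or in its first round, is determined without using $u_j$. The same is true of the output when $j=K$ and $t_K>T$. By the cap bound and a union bound, the following hold with probability $1-o(1)$ during the first $T$ rounds.

- No query in the first round of phase $k$ hits $u_k$.
- Every query in phase $k$ of norm less than $2R$ has $|z_j|<\tau$ for all $j>k$.
- If $t_K>T$, the output has norm at least $2R$ or has $|z_K|<\tau$.

Suppose these events hold and $t_K>T$. Then no query of phase $k$ hits $u_k$. By parts 3 and 4 of Lemma A.4, every query $w$ of phase $k$ satisfies $G_k(w,u_k)=\nabla F_K(w)$ and $\|\nabla F_K(w)\|\ge1$.

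By induction, the true run with the same randomness coincides with the truncated run. Its output satisfies $\|\nabla f(\hat w)\|\ge2\epsilon$. Hence

$$\mathbb E\|\nabla f(\hat w)\|^2\ge4\epsilon^2\big(\tfrac12-o(1)\big).$$

Average over the seed, and then fix the $u_j$. ∎

### A.5 Information Gained in One Phase

Assume $s>0$. Fix a history of phase $k$ and all compressor randomness, and write $u=u_k$. Consider a number of further rounds that is bounded independently of $d$. Answer all their queries by $G_k(\cdot,u)+\nu\xi$, even after a hit. Queries may depend on private states.

Suppose these rounds are divided in advance into consecutive segments of two kinds.

- An *open* segment is a single round. Its record consists of all the answers.
- A *closed* segment has $n\ge1$ rounds, during which each worker affects the other parties only through at most $B$ message bits in total. Its record consists of the messages and the final private states.

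Let $\mathcal D$ be the list of records. The records up to any segment determine all states and the optimizer's view at the end of that segment.

**Lemma A.7.** *We have*

$$\frac{I(u;\mathcal D)}d\le\frac Cs\left[\#\{\text{open segments}\}+\sum_{\text{closed segments}}n\min\Big\{1,\frac{b+B/d}{\log_2(n+1)}\Big\}\right]+o(1).$$

*The bound remains true if each answer is extended by the coordinate $\langle u,\bar w\rangle+\nu\xi'$, with fresh $\xi'\sim N(0,1)$.*

*Proof.* Let $\xi_t^i$ be the noise in the answer to worker $i$ in round $t$. Let $\mathsf J_t^i$ be the Jacobian in $u$ of the mean of that answer. By Lemma A.5, $\mathsf J_t^i$ is the sum of a matrix of operator norm at most $C$ and a matrix of Frobenius norm at most $C_K+1$. This includes the extended case, which adds one row of norm at most $1$. Put

$$X=\sum_{t,i}(\mathsf J_t^i)^\top\xi_t^i.$$

Queries are functions of earlier answers, so the gradient in $u$ of the log-likelihood of all answers is $X/\nu$. The part of each mean that depends on $u$ is bounded uniformly in the query, as is its Jacobian. We may therefore differentiate under the integral. It follows that $\mathcal D$ has a positive $C^1$ likelihood $\pi_u$ with

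$$\nabla_u\ln\pi_u(\mathcal D)=\mathbb E_u[X\mid\mathcal D]/\nu.$$

Apply the log-Sobolev inequality to $u\mapsto\pi_u(\mathcal D)$ and integrate over $\mathcal D$. For $d\ge2K$, since $d\nu^2=Ps/4$, we obtain

$$I(u;\mathcal D)\le\frac4{Ps}\,\sup_u\,\mathbb E_u\big\|\mathbb E_u[X\mid\mathcal D]\big\|^2.\tag{8}$$

Fix $u$, and let $X^{(j)}$ be the part of $X$ from segment $j$. Given the first $j$ records, later records are independent of $X^{(j)}$. Given the first $j-1$ records, $X^{(j)}$ has mean zero. The vectors $\mathbb E[X^{(j)}\mid\mathcal D]$ are therefore orthogonal. We may bound each segment separately, conditional on the earlier records.

An open segment contributes $\sum_i\mathbb E\|\mathsf J_t^i\|_F^2\le CPd+o(d)$.

Consider a closed segment with record $\mathcal R$, and let $X_i$ be worker $i$'s part of the sum. The event that $\mathcal R$ takes a given value is an intersection of events, one about the noise of each worker. The workers' noises are thus independent given $\mathcal R$. Since $X_i$ is a function of $\mathcal R$ and worker $i$'s noise, for $i\ne i'$ we get

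$$\mathbb E\big\langle\mathbb E[X_i\mid\mathcal R],\mathbb E[X_{i'}\mid\mathcal R]\big\rangle=\mathbb E\langle X_i,X_{i'}\rangle=0.$$

To bound the term of worker $i$, condition also on the noise of all other workers. This can only increase the second moment. The pair formed by worker $i$'s state and its messages so far is then a process as in Lemma A.3, with $M\le bd+B$. Its final value carries the same information as $\mathcal R$.

For the first part of each Jacobian, use Lemma A.3 or the trivial bound $Cnd$. For the second part, use its Frobenius norm. This gives

$$\mathbb E\big\|\mathbb E[X_i\mid\mathcal R]\big\|^2\le Cn\min\Big\{d,\frac{bd+B}{\log_2(n+1)}\Big\}+2n(C_K+1)^2 .$$

Sum over workers and segments, and substitute into (8). ∎

### A.6 Proof of Theorem 4.2

Let $\mathcal U_g(v)=(1+\kappa)v$ with probability $1/(1+\kappa)$, and $0$ otherwise. Let $\mathcal C_w(v)=v$ with probability $\delta$, and $0$ otherwise. These satisfy Definitions 4.1 and 4.2. We call the first outcome of each a *success*.

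Fix a history of phase $k$, and let $\mathsf p$ be the probability in (7). Answer the $\ell$ rounds starting at $t_k$ with $G_k$, as in Appendix A.5. This agrees with the truncated run until the phase ends. Hence $\mathsf p$ is the probability that one of the queries in rounds $t_k+1,\dots,t_k+\ell$ hits $u$. We bound it in three ways.

*No successful call.* If either compressor has no success in these $\ell$ rounds, the queries do not depend on $u$. The cap bound gives

$$\mathsf p\le\ell\min\Big\{\delta,\frac1{1+\kappa}\Big\}+o(1).\tag{9}$$

If $s=0$, this is the only bound we need. Assume from now on that $s>0$.

Condition on the compressor coins, and let $q$ be the number of successes of $\mathcal U_g$. Then $\mathbb Eq=\ell/(1+\kappa)$. Make each success an open segment. Make the run of failures before it, if nonempty, a closed segment with $B=0$.

The record $\mathcal D$ determines all $\ell$ queries. If $u$ were independent of $\mathcal D$, a hit would have probability at most $2\ell e^{-(d-K)/8}$. By Fano's inequality,

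$$\mathsf p\le9\,I(u;\mathcal D\mid\text{coins})/d+o(1).\tag{10}$$

*Fisher information.* Distinguishing the cases $n\le\sqrt{1+\kappa}$ and $n>\sqrt{1+\kappa}$ gives, for every $n\ge1$,

$$\frac n{\log_2(n+1)}\le\sqrt{1+\kappa}+\frac{2n}{\log_2(2+\kappa)}.$$

There are at most $q$ closed segments, and their total length is at most $\ell$. Since $\log_2(2+\kappa)\le2\sqrt{1+\kappa}$,

$$\mathbb E\sum_{\text{closed}}\frac n{\log_2(n+1)}\le\frac{4\ell}{\log_2(2+\kappa)}.$$

Lemma A.7 and (10) now give

$$\mathsf p\le\frac{C\ell}s\Big[\frac1{1+\kappa}+\min\Big\{1,\frac b{\log_2(2+\kappa)}\Big\}\Big]+o(1)\le\frac{C\ell}{\min\{(1+\kappa)s,\ \Gamma s\}}+o(1).\tag{11}$$

*Counting bits.* A closed record contains at most $Pbd$ bits. For an open record, the earlier records determine the query. Compare each answer with $N(\nabla F_{k-1}(w),\nu^2I)$, which does not depend on $u$. By Lemma A.5, the record adds at most $PC_2^2/(2\nu^2)=2C_2^2d/s$ to the mutual information. The chain rule and (10) give

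$$\mathsf p\le\frac{C\ell}{1+\kappa}\Big(Pb+\frac1s\Big)+o(1)\le\frac{C\ell}{\min\{(1+\kappa)s,\ (1+\kappa)/(Pb)\}}+o(1).\tag{12}$$

Let $\ell_*=T_*\epsilon^2/(L\Delta)$. It is at most the sum of $1/\delta$, $1+\kappa$ and the final denominators in (11) and (12). One of these four numbers is therefore at least $\ell_*/4$, so $\mathsf p\le C\ell/\ell_*+o(1)$.

Thus (7) holds with $\ell=\lfloor c'\ell_*\rfloor$ for a small absolute constant $c'$. Since $(K-1)(\ell+1)/2$ is at least an absolute constant times $T_*$, Lemma A.6 completes the proof. ∎

### A.7 Proof of Theorem 4.3

Use the problem and the truncated run of Appendix A.4, and fix a history of phase $k$. A private query need not be determined by the record, so we modify the experiment to preserve the first query that comes close to a hit.

Give each worker the additional observation $\langle u,\bar w\rangle+\nu\xi'$ for its query $w$. If this exceeds $3/8$ in modulus, the worker raises a public alarm. From then on it keeps the state it had at the start of that round. The alarm costs one extra message bit per round, and the run is unchanged until the first alarm.

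Let $n=\lceil1+b/\beta\rceil$. Cover the rounds $t_k,\dots,t_k+\ell$ by closed segments of length $n$. Their total length is at most $\ell+n$, and we may take $B=n(\beta d+1)$. Then

$$b+B/d\le2(b+\beta)+o(1),\qquad n+1\ge2+b/\beta.$$

By Lemma A.7,

$$\frac{I(u;\mathcal D)}d\le\frac{C(\ell+n)}{s\,\Gamma'}+o(1).$$

The query that causes the first alarm, with ties broken by worker index, is a function of $\mathcal D$. Indeed, all earlier messages are recorded, and the frozen state is recorded at the end of its segment.

Since $\nu\to0$, all the errors $|\nu\xi'|$ are below $1/8$ with probability $1-o(1)$. On that event, a hit in the original phase by round $t_k+\ell$ implies an alarm by that round. Moreover, the query causing the first alarm satisfies $|\langle u,\bar w\rangle|>1/4$.

If $u$ were independent of $\mathcal D$, this last event would have probability at most $2e^{-(d-K)/32}$. By Fano's inequality, the probability in (7) is at most

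$$\frac{C(\ell+n)}{s\,\Gamma'}+o(1).$$

The hypothesis gives $n\le2cs\le2cs\Gamma'$. Hence (7) holds with $\ell=\lfloor c's\Gamma'\rfloor$ when $c'$ and $c$ are small absolute constants. Lemma A.6 completes the proof. ∎
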